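\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\pin}{p_{\rm in}}
\newcommand{\pout}{p_{\rm out}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Extract}{\textsc{Extract}}

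\title{Almost exact recovery with many classes and an adversarial oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a graph has many classes, clustering it can be statistically easy and yet out of reach of all known efficient algorithms. We study how many labels remove this barrier, and how wrong they may be. Consider a Degree Corrected Stochastic Block Model with $K$ classes, average degree of order $d$ between $\mathrm{polylog}\, n$ and $\sqrt n$, and within-class degree of order $d^\gamma$, where $\gamma<1/2$. An oracle labels $\eta n$ nodes, and a fraction $\eta_1$ of each class is labeled correctly. In the regime where unsupervised clustering is believed to be hard, we locate the threshold at
\[
\eta_1=\max\big\{(\eta/K)^{\gamma},\ d^{-\gamma}\sqrt{\eta d/K}\big\},
\]
up to an arbitrarily small power of $K/\eta$. Above it, a polynomial-time algorithm achieves almost exact recovery. This holds even if almost all the labels are false and an adversary who sees the graph places both the true and the false ones. Below it, low-degree polynomial estimators fail even when the noise is independent. Adversarial and random label noise thus have the same threshold.
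\end{abstract}

\section{Introduction}

Semi-supervised learning is most useful when the labeled and the unlabeled data together solve a problem that neither solves alone. For graph clustering, many rigorous guarantees concern regimes in which the graph already suffices. Avrachenkov and Dreveton~\cite{AD} introduced a noisy oracle in the two-class Degree Corrected Stochastic Block Model (DC-SBM) and studied almost exact recovery by a relaxation of the MAP estimator. Under their hypotheses, unsupervised spectral methods also find the two classes. Likewise, a constant fraction of revealed labels does not move the exact recovery threshold~\cite{SN}. The authors of~\cite{AD} regard such a waste of side information as unsatisfactory. They also mention larger numbers of classes and adversarial corruption of the labels, although their analysis is for two classes and independent errors.

In this paper, we study a regime in which the labels are essential, and we allow arbitrary errors. The graph has $n$ nodes and $K$ classes. A node has about $d$ neighbors, of which only about $a=d^\gamma$ are in its own class. We take $\gamma<1/2$, which is below the Kesten--Stigum bound $a^2\approx d$. Exhaustive search finds the classes, but no efficient unsupervised method is known unless $K$ exceeds about $n^{1-\gamma}$~\cite{CMSW,CGV}. An oracle labels $\eta n$ nodes, and a fraction $\eta_1$ of each class receives the correct label. We show that the critical value of $\eta_1$ is $\Psi(\eta/K)$, where
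\begin{equation}\label{eq:psi}
\Psi(\rho)=\max\Big\{\rho^{\gamma},\ \frac{\sqrt{d\rho}}{a}\Big\}.
\end{equation}

We first prove that above this value almost all classes can be recovered in polynomial time (Theorem~\ref{thm:main} and Corollary~\ref{cor:almost}). The guarantee holds for all oracles simultaneously, so the labels may be chosen after looking at the graph. We then prove that below this value the independent noise of~\cite{AD} already defeats every estimator that is a low-degree polynomial of the adjacency matrix, however it uses the labels (Theorem~\ref{thm:lower}). For example, let $a=d^{1/3}$ and $d\le K\le n^{0.66}$. Up to small powers of $K$, a perfect oracle must reveal $n/\sqrt K$ labels. An oracle that labels every node must be right on a fraction $K^{-1/3}$ of each class, and what it says about the other nodes is irrelevant.

Several earlier works show that labels can help below the Kesten--Stigum bound. Zhang, Moore and Zdeborov\'a~\cite{ZMZ} predicted a jump in the accuracy of belief propagation at a critical fraction of labels. For bounded degrees, Kanade, Mossel and Schramm~\cite{KMS} proved that a fixed fraction of exact labels allows local partial recovery below the bound once $K$ is large enough, and they asked what happens with noisy labels. Lee~\cite{Lee} studies independent boundary noise in the corresponding tree problem. The message passing algorithm of~\cite{CLR} allows a growing number of classes but works above the bound, and the robust algorithm of~\cite{HHMRS} addresses corrupted edges. We know of no earlier guarantee below the bound for an adversarial oracle whose labels are mostly false.

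Without labels, the threshold $K\approx n^{1-\gamma}$ was proposed by Chin, Mossel, Sohn and Wein~\cite{CMSW}. Carpentier, Giraud and Verzelen~\cite{CGV} proved the low-degree lower bound and gave algorithms that count motifs. The exponent $\gamma$ plays the same role as in the log-density approach to dense subgraphs~\cite{BCCFV,DMW}. Our propagation step is the update rule of bootstrap percolation~\cite{JLTV}, for which worst-case seeds were studied in~\cite{FKR}. What is new is a choice of thresholds under which the signal outgrows anything the adversary can add. Our lower bound uses the dual certificates of Sohn and Wein~\cite{SoW}, which extend the cumulant method of Schramm and Wein~\cite{ScW}. The new ingredient there is a certificate whose cost is a fractional moment of a likelihood ratio rather than its second moment.

Section~\ref{sec:model} describes the model. Section~\ref{sec:algo} presents the algorithm and its guarantee, and Section~\ref{sec:lower} proves the lower bound. Concentration estimates and the analysis of the final rounding are in the Appendix.

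\section{A noisy semi-supervised setting with many classes}\label{sec:model}

\subsection{Problem formulation and notations}

The class labels $Z_1,\dots,Z_n$ are independent and uniform on $[K]$, and $V_c=\{i: Z_i=c\}$ is the $c$-th class. The weights $\theta_i\in[\tmin,\tmax]$ are arbitrary, deterministic and unknown. Random weights independent of $Z$ are covered by conditioning. Given $Z$, the entries $A_{ij}=A_{ji}$, $i<j$, of the adjacency matrix are independent, with
\[
A_{ij}\sim\begin{cases}\Ber(\theta_i\theta_j\pin),& \text{if } Z_i=Z_j,\\ \Ber(\theta_i\theta_j\pout),&\text{otherwise,}\end{cases}
\]
and $A_{ii}=0$. We write
\[
k=n/K,\qquad a=k\pin,\qquad d=n\pout,\qquad \ell=\log n .
\]

\begin{assumption}\label{ass}
The numbers $0<\tmin\le\tmax$ and $\gamma\in(0,1/2)$ are fixed. We have $a=d^{\gamma}$, $\tmax^2\pin\le 1/2$ and $\pout=o(\pin)$. Moreover, $a\ge \ell^{\kappa}$ for a constant $\kappa>0$.
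\end{assumption}

This assumption is in force throughout. Since $\pin/\pout=Ka/d$, it gives $d/K=o(a)$, and $K\ge d/a\ge\sqrt d\ge a$ for large $n$.

An \emph{oracle} is a vector $s\in\{0,1,\dots,K\}^n$, where $s_i=0$ means that node $i$ is unlabeled. It may depend on $A$, $Z$ and $\theta$ in any way. The \emph{random oracle} is the $K$-class version of the one in~\cite{AD}. Independently over the nodes, and independently of $A$ given $Z$, it reports $Z_i$ with probability $\eta_1$, a uniformly chosen wrong class with probability $\eta_0$, and nothing otherwise. For this oracle we set $\eta=\eta_0+\eta_1>0$.

\emph{Almost exact recovery} means that $o(n)$ nodes are misclassified. For a general oracle, errors are counted up to a permutation of the class names, because false labels can support a wrong naming as strongly as the true ones support the right one. Some growth of the degrees is also necessary: at bounded degree, an adversary could put all the correct labels on isolated nodes.

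\textit{Notations.} Let $N_v(S)$ be the number of neighbors of $v$ in $S$. Let $P=\E[A\mid Z]$ and $\mu_v(S)=\sum_{i\in S}P_{vi}$. For a non-empty set $S$, define
\[
z_c(S)=\frac{|S\cap V_c|}{k},\quad \pi(S)=\max_c z_c(S),\quad \rho(S)=\frac{|S|}{n},\quad u(S)=a\pi(S),\quad w(S)=d\rho(S).
\]
We omit $S$ when it is clear. Note that $\rho$ is the average of the $z_c$, and that
\begin{equation}\label{eq:mu}
\mu_v(S)\le\tmax^2\,(az_c+w)\qquad\text{for } v\in V_c .
\end{equation}
A \emph{level set} of a vector $x$ is a set $\{v:x_v\ge t\}$. The indicator vector of $S$ is $1_S$, and $M_Q$ is the principal submatrix of $M$ indexed by $Q$. The letter $C$ denotes constants that depend only on the fixed parameters. All $o(\cdot)$ terms are uniform over the sets considered, and $n$ is assumed large.

\subsection{Interpretation of the critical level}

The following heuristic explains~\eqref{eq:psi} and is not used in the proofs. Let $S$ be the set of nodes that carry a given label. Replacing $S$ by its neighborhood multiplies $\pi$ by $a$ and $\rho$ by $d$, so $\pi/\rho^\gamma$ does not change. Keeping only the nodes with at least $j$ neighbors in $S$ raises this ratio to the power $j$. A ratio above one can therefore be amplified. When $d\rho>1$, the second term of~\eqref{eq:psi} is the larger one. It asks that the signal $a\pi$ in a neighbor count exceed the noise $\sqrt{d\rho}$.

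An adversary has at most $n^{|S|}$ ways to choose $S$, and so can shift the size of the next set by only $O(|S|\log n)$. This is harmless if the correct part of the set grows quickly at every step. The adversary can also seed other classes, which caps the ratio $\pi/\rho$. The thresholds $j$ must be chosen with both effects in mind.

\section{Almost exact recovery using threshold propagation}\label{sec:algo}

\subsection{Description of the algorithm}

For $j>0$, let
\[
T_j(S)=\{v\in[n]: N_v(S)\ge j\}.
\]
We use the centered adjacency matrix and the two parameters
\[
M=A-\frac{(A1_n)(A1_n)^T}{1_n^TA1_n},\qquad c_0=\frac{\tmin^2}{2},\qquad \Delta=\frac{a^2}{\ell^{6}} .
\]
Let $\delta>0$ be a sufficiently small constant, depending only on $\tmin$ and $\tmax$. The \emph{core} of a set $H$ is its largest subset that induces a graph of minimum degree at least $c_0a/3$. To \emph{trim} $H$ is to delete from it all nodes that have more than $\Delta$ neighbors in $H$.

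For $S\subset U\subset[n]$, the subroutine $\Extract(S,U)$ does the following.
\begin{enumerate}
\item For each level set $H$ of the restriction of $M1_S$ to $U$, form two sets $Q$, one by trimming $H$ and one by trimming the core of $H$.
\item For each such $Q$ and each level set of each column of $(M_Q)^{\lceil\ell\rceil}$, apply the map $T_{\delta a}$ to this level set $\lceil\ell\rceil+1$ times.
\item Return every resulting set $X$ that passes the test
\begin{equation}\label{eq:test}
0<|X|\le 3k/2,\qquad X=T_{\delta a}(X),\qquad X\subset T_{c_0a}(X).
\end{equation}
\end{enumerate}

Algorithm~\ref{algo} takes a family $\cS$ of seed sets. For an oracle $s$, this family consists of the $K$ sets $\{i:s_i=b\}$, $b\in[K]$. Each output set is then named after its most frequent oracle label, and the remaining nodes are classified arbitrarily. For fixed $J$ there are $n^{O(1)}$ words to try, so the running time is polynomial in $n$ and $|\cS|$.

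\begin{algorithm}[ht]
\caption{Semi-supervised learning by threshold propagation.}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} Adjacency matrix $A$, family $\cS$, parameters $a,k,J,c_0,\delta$.
\STATE Let $U=[n]$.
\REPEAT
\FOR{each $S\in\cS$ and each word $(j_1,\dots,j_t)\in[J]^t$ with $0\le t\le\ell$}
\STATE Let $S_0=S\cap U$ and $S_i=T_{j_i}(S_{i-1})\cap U$ for $i=1,\dots,t$. Run $\Extract(S_t,U)$.
\ENDFOR
\STATE Output the sets that were returned, and remove their nodes from $U$.
\UNTIL{$U$ has not changed.}
\end{algorithmic}
\end{algorithm}

\subsection{Classes recovered by the algorithm}

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,\gamma)$, let $J=\lceil 2/\varepsilon\rceil$, and suppose that $\kappa\ge 20(10J+2)/\varepsilon$. With probability $1-o(1)$, the following holds for all families $\cS$ simultaneously. Every set output by Algorithm~\ref{algo} is a class. Moreover, the class $V_c$ is output whenever some $S\in\cS$, of density $\rho=|S|/n$, satisfies
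\begin{equation}\label{eq:seed}
|S|\le k\ell\qquad\text{and}\qquad |S\cap V_c|\ge\max\big\{J,\ k\rho^{-\varepsilon}\Psi(\rho)\big\}.
\end{equation}
\end{theorem}

The proof is deterministic on the event $\cE$ of Lemma~\ref{lem:event}, which has probability $1-o(1)$ and does not involve the oracle. It uses the next proposition, proved in Appendix~\ref{app:extract}.

\begin{proposition}\label{prop:extract}
On $\cE$, the sets that pass the test~\eqref{eq:test} are exactly the classes. Let $U$ be a union of classes, and let $S\subset U$ satisfy $u\ge\ell^{10}$ and one of the conditions
\[
\text{\rm(a)}\quad w\le u/\ell,\qquad\qquad\text{\rm(b)}\quad |S|\le k\ell\ \text{ and }\ w\le u^2\ell^{-20}.
\]
Then $\Extract(S,U)$ returns at least one class contained in $U$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:extract}, only classes are output, so $U$ is always a union of classes. Suppose that $V_c\subset U$ and that $S$ satisfies~\eqref{eq:seed}. It suffices to show that the next pass of the loop finds \emph{some} class in $U$, since the loop then cannot stop before $V_c$ has been found.

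Let $S_0=S\cap U$. It has the same intersection with $V_c$ as $S$, and its density is no larger. Also $\rho(S)^{-\varepsilon}\ge(a/\ell)^{\varepsilon}\ge\ell^{10}$. Hence $S_0$ satisfies
\begin{equation}\label{eq:start}
k\pi\ge J,\qquad \pi\ge\rho^{\gamma-\varepsilon},\qquad u\ge\ell^{10}\sqrt w .
\end{equation}
If $u(S_0)\ge\ell^{10}$, case (b) of Proposition~\ref{prop:extract} applies to the empty word. We may therefore assume $u(S_0)<\ell^{10}$. We first compute the effect of one threshold, then choose the threshold, and finally iterate.

(i) Let $S\subset U$ now denote any set with $k\pi\ge J$ and $u<\ell^{10}$. Let $j\in[J]$ satisfy
\begin{equation}\label{eq:growth}
u^j\ge \ell^{10J+2}\,\pi .
\end{equation}
Put $S'=T_j(S)\cap U$, and mark the quantities attached to $S'$ with a prime.

Let $V_*\subset U$ be a class that attains $\pi$. As $\pi=u/a=o(1)$, at least $k/2$ of its nodes lie outside $S$. Split $S\cap V_*$ into $j$ groups of size at least $k\pi/(2j)$. For a fixed set $S$, a node of $V_*\setminus S$ has a neighbor in every group with probability at least $\min(1,u)^j/C\ge u^j\ell^{-10J}/C$. By~\eqref{eq:Tlower} and~\eqref{eq:growth},
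\begin{equation}\label{eq:pinew}
\pi'\ \ge\ u^j\ell^{-10J}/C-C\pi\ell\ \ge\ u^j\ell^{-10J-1}\ \ge\ \pi .
\end{equation}
The average of $(az_c)^j$ over the classes is at most $u^{j-1}a\rho=u^j\rho/\pi$. Thus~\eqref{eq:Tupper} and~\eqref{eq:mu} give $\rho'\le C(u^j\rho/\pi+w^j+\rho\ell)$. By~\eqref{eq:growth}, the third term is smaller than the first. Dividing by~\eqref{eq:pinew}, we obtain
\begin{equation}\label{eq:rationew}
\frac{\rho'}{\pi'}\le\ell^{10J+2}\max\Big\{\frac{\rho}{\pi},\Big(\frac wu\Big)^j\Big\}.
\end{equation}

Define the exponents $y$ and $h$ of a set by
\[
\pi=a^{-y},\qquad \rho/\pi=(a/d)^{h},\qquad\text{so that}\qquad u=a^{1-y},\qquad w/u=(a/d)^{h-1}.
\]
Let $\iota=\varepsilon/20$. By the choice of $\kappa$, we have $\ell^{10J+2}\le a^{\iota}\le(d/a)^{\iota}$. Therefore~\eqref{eq:growth} holds as soon as $y-j(y-1)\ge\iota$, and then~\eqref{eq:pinew} and~\eqref{eq:rationew} yield
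\begin{equation}\label{eq:step}
y'\le j(y-1)+\iota,\qquad h'\ge\min\{h,\ j(h-1)\}-\iota .
\end{equation}

(ii) Suppose in addition that
\begin{equation}\label{eq:inv}
h\ge(1+\varepsilon)\,y .
\end{equation}
Since $u<\ell^{10}$, we have $y\ge1-\iota$. Hence $h-y\ge0.95\varepsilon$ and $h\ge1+0.9\varepsilon$. Choose $j$ to be the smallest integer with $j(h-1)\ge1+\varepsilon/2$. Then $1\le j\le J$, and minimality gives
\begin{equation}\label{eq:minimal}
(j-1)(h-1)<1+\varepsilon/2,\qquad\text{that is,}\qquad h>j(h-1)-\varepsilon/2 .
\end{equation}
If $j=1$, then $y-j(y-1)=1$. If $j\ge2$, then
\[
y-j(y-1)=1-(j-1)(h-1)+(j-1)(h-y)\ge0.45\varepsilon .
\]
In both cases~\eqref{eq:step} applies, and it gives
\begin{equation}\label{eq:progress}
y'\le y-0.4\varepsilon,\qquad h'\ge1+0.45\varepsilon .
\end{equation}
Moreover, \eqref{eq:step}, \eqref{eq:minimal} and~\eqref{eq:inv} give
\[
h'\ \ge\ j(h-1)-\frac\varepsilon2-\iota\ \ge\ (1+\varepsilon)\,j(y-1)+j\varepsilon-\frac\varepsilon2-\iota\ \ge\ (1+\varepsilon)\,y' .
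\]
So $S'$ satisfies~\eqref{eq:inv} again, and $k\pi'\ge J$ by~\eqref{eq:pinew}.

(iii) For $S_0$, the bound $\pi\ge\rho^{\gamma-\varepsilon}$ of~\eqref{eq:start} reads $\rho/\pi\le\pi^{(1-\gamma+\varepsilon)/(\gamma-\varepsilon)}$. As $a/d=a^{-(1-\gamma)/\gamma}$ and $y>0$, we get $h\ge y\gamma/(\gamma-\varepsilon)\ge(1+\varepsilon)y$. We can thus apply (ii) repeatedly, as long as $u<\ell^{10}$. Initially $y\le\ell/\log a$, and $y$ drops by at least $0.4\varepsilon$ at each step. After at most $\ell$ steps we reach a set with $u\ge\ell^{10}$. By~\eqref{eq:progress}, this set has $w/u\le a^{-0.45\varepsilon}\le1/\ell$. The algorithm tries the word that we have constructed, and case (a) of Proposition~\ref{prop:extract} concludes the proof.
\end{proof}

\begin{corollary}[Almost exact recovery]\label{cor:almost}
In the setting of Theorem~\ref{thm:main}, let $0<\eta_1\le\eta\le1$ satisfy $\eta_1k\to\infty$ and
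\begin{equation}\label{eq:above}
\eta_1\ge(K/\eta)^{2\varepsilon}\,\Psi(\eta/K).
\end{equation}
\begin{enumerate}
\item With probability $1-o(1)$, the following holds for every oracle that labels at most $2\eta n$ nodes. If all but $m$ classes contain at least $\eta_1k/2$ correctly labeled nodes, then Algorithm~\ref{algo} recovers all but $m+2K/\ell$ classes exactly. In particular, $m=o(K)$ gives almost exact recovery.
\item For the random oracle, the fraction of misclassified nodes tends to zero in probability, with no permutation of the class names.
\end{enumerate}
\end{corollary}

\begin{proof}
At most $2K/\ell$ labels are used on more than $\eta k\ell$ nodes. Any other label has a seed set of density $\rho\le\ell\eta/K$. The function $\rho^{-\varepsilon}\Psi(\rho)$ is increasing, so
\[
\rho^{-\varepsilon}\Psi(\rho)\le\sqrt\ell\,(K/\eta)^{\varepsilon}\Psi(\eta/K)\le\sqrt\ell\,K^{-\varepsilon}\eta_1\le\eta_1/2 .
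\]
The first claim now follows from Theorem~\ref{thm:main}.

The random oracle labels at most $2\eta n$ nodes with probability $1-o(1)$. A given class has at least $t=\eta_1k/2$ correct labels with probability $1-o(1)$. When the class has size $(1+o(1))k$, the number of its nodes with a given wrong label is binomial with mean at most $3k\eta/K$. By~\eqref{eq:above}, $\eta/K\le\eta_1K^{-1/2}$. Hence some wrong label appears at least $t$ times in the class with probability at most $K(6eK^{-1/2})^{t}=o(1)$. By Markov's inequality, all but $o(K)$ classes are recovered and correctly named, with probability $1-o(1)$.
\end{proof}

When $K\le n^{1-\gamma}$, the condition $\eta_1k\to\infty$ follows from~\eqref{eq:above}. Since the oracle may depend on the graph, it can also be the output of another clustering algorithm. Taking $\eta=1$, any polynomial-time estimator that is right on a fraction $K^{2\varepsilon}\Psi(1/K)$ of almost every class can be turned into one that achieves almost exact recovery.

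If $K\ge n^{1-\gamma+\varepsilon}$, any $J$ nodes of one class satisfy~\eqref{eq:seed}. Letting $\cS$ be the family of all sets of size $J$, Algorithm~\ref{algo} then recovers every class without labels. This is another route to the unsupervised threshold of~\cite{CMSW,CGV}, and it explains the restriction on $K$ in the next section.

\section{A matching lower bound for low-degree estimators}\label{sec:lower}

\subsection{Failure below the critical level}

In this section $s$ is the random oracle. Let $x=1(Z_1=1)$, and define
\[
\Corr_{\le D}=\sup_f\frac{\E[fx]}{\sqrt{\E[f^2]\,\E[x^2]}} .
\]
The supremum is over the functions $f(A,s)$ that are polynomials of degree at most $D$ in $A$ for each value of $s$. Their coefficients may depend on $s$, on $\theta$ and on the parameters in any way. If $\Corr_{\le D}=o(1)$, no such $f$ has a mean squared error asymptotically smaller than that of $f=0$. For $D\gg\log n$, this is a standard form of evidence for computational hardness~\cite{ScW}. It is not a proof that all polynomial-time algorithms fail.

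\begin{theorem}\label{thm:lower}
Fix $\varepsilon>0$ and let $\xi=\min\{\varepsilon,\frac12-\gamma\}$. Suppose that
\[
K\le n^{1-\gamma-\varepsilon},\qquad \eta_1\le(\eta/K)^{\varepsilon}\,\Psi(\eta/K),
\]
and that $\eta d\le K$ or $K\le\sqrt n$. Then, for $D\le d^{\xi/6}$ and $n$ large,
\[
\Corr_{\le D}^2\le 8K^{-\gamma}+2\eta_1=o(1).
\]
\end{theorem}

The last hypothesis always holds when $d\le\sqrt n$. For such degrees, Corollary~\ref{cor:almost} and Theorem~\ref{thm:lower} match up to an arbitrarily small power of $K/\eta$. We do not settle the case $\sqrt n<K<\eta d$. There is no statistical obstruction in any of these regimes, since exhaustive search with the test~\eqref{eq:test} finds all the classes.

Theorem~\ref{thm:lower} follows from the next bound, in which the exponent $\alpha$ is free.

\begin{proposition}\label{prop:frac}
For $\alpha\in[1,2]$, let
\[
\zeta=\max\Big\{a^{\alpha}d^{1-\alpha},\ \ (a\eta_1)^{\alpha}(d\eta/K)^{1-\alpha},\ \ \pin^{\alpha}\,\pout^{1-\alpha}\Big\}.
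\]
There is a constant $C_1$, depending only on $\tmin$ and $\tmax$, such that $C_1(D+1)^5\zeta\le1$ implies $\Corr^2_{\le D}\le8K^{1-\alpha}+2\eta_1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=\eta/K$. If $d\rho\le1$, then $\eta_1\le\rho^{\gamma+\varepsilon}$. Take $\beta=\gamma+\xi$ and $\alpha=1/(1-\beta)$. The three terms of $\zeta$ are the $\alpha$-th powers of
\[
d^{-\xi},\qquad \eta_1\rho^{-\beta}d^{-\xi},\qquad Kn^{\beta-1}d^{-\xi},
\]
and each of these is at most $d^{-\xi}$.

If $d\rho>1$, then $K\le\sqrt n$, and we take $\alpha=2$. The first term is $d^{2\gamma-1}$. The second is at most $\rho^{2\varepsilon}\le K^{-2\varepsilon}\le d^{-\varepsilon}$. The third is $(K^2/n)\,d^{2\gamma-1}$.

In both cases $\zeta\le d^{-\xi}$ and $\alpha\ge1+\gamma$, so Proposition~\ref{prop:frac} applies. Finally, $\eta_1\le\Psi(1/K)\le\max\{K^{-\gamma},a^{-1/2}\}=o(1)$.
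\end{proof}

\subsection{A fractional moment bound}

\begin{proof}[Proof of Proposition~\ref{prop:frac}]
We construct a random variable $W$ such that $\E[Wf]=\E[xf]$ for all admissible $f$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:dual}
\Corr_{\le D}^2\le K\,\E W^2 .
\end{equation}
In steps (i)--(iii) we condition on $s$ and write $\E_s$ for the conditional expectation. Given $s$, the $Z_i$ are independent, and the law $\nu_i$ of $Z_i$ depends only on $s_i$.

(i) For a pair of nodes $e=\{i,j\}$, let $I_e=1(Z_i=Z_j)$ and $r_e=\theta_i\theta_j(\pin-\pout)$. Introduce one more symbol $\star$, with $I_\star=x$. For a set $F$ of pairs, possibly together with $\star$, let $I_F=\prod_{e\in F}I_e$, let $|F|$ be the number of pairs in $F$, and put
\[
q(F)=\E_s I_F,\qquad \Lambda(F)=(\pin/\pout)^{|F|}\,q(F).
\]
For sets of pairs $F$ and $G$, define
\[
Y_F=\prod_{e=\{i,j\}\in F}\frac{A_e-\theta_i\theta_j\pout}{r_e},\qquad
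\Phi_G=\prod_{e\in G}\frac{r_e\,(A_e-P_e)}{\Var(A_e\mid Z)} .
\]
The $Y_F$ with $|F|\le D$ span the polynomials of degree at most $D$. Given $Z$ and $s$, the $\Phi_G$ are orthogonal, and $\Phi_GY_F$ has mean $1(G\subset F)\,I_{F\setminus G}$.

Call $G$ \emph{rooted} if it is empty or is the edge set of a connected graph containing node~$1$. Let $V(G)$ be its node set, including node $1$. We look for $W=\sum_G g_G\Phi_G$, where $G$ ranges over the rooted sets with $|G|\le D$ and $g_G$ is a function of $(Z_i)_{i\in V(G)}$. It suffices to ensure that
\begin{equation}\label{eq:system}
\sum_{G\subset F,\ G\text{ rooted}}\E_s\big[g_G\,I_{F\setminus G}\big]=q(F\cup\{\star\})\qquad\text{whenever }|F|\le D .
\end{equation}
We only need to check this for rooted $F$. Indeed, the components of $F$ that avoid node $1$ contribute the same factor to both sides, by independence.

(ii) A \emph{history} of a rooted set $G$ is an ordered partition $(F_0,\dots,F_t)$ of $G\cup\{\star\}$ into non-empty blocks, such that $\star\in F_0$ and the pairs of each union $F_0\cup\dots\cup F_i$ form a rooted set. We give each history a weight $\omega$ and a \emph{pinned set} $\Gamma$. Start from $\omega=-1$ and $\Gamma=\emptyset$, and read the blocks in order. On reading $F_i$, first update $\omega$ and then $\Gamma$ by
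\[
\omega\leftarrow-\omega\,\frac{q(\Gamma\cup F_i)}{q(\Gamma)},\qquad
\Gamma\leftarrow\begin{cases}\Gamma\cup F_i,&\text{if }\Lambda(\Gamma\cup F_i)\ge1,\\ \emptyset,&\text{otherwise.}\end{cases}
\]
We call the second case a \emph{release}. Note that $q(\Gamma)>0$ at all times. Define
\[
g_G=\sum_{\text{histories of }G}\omega\,\frac{I_\Gamma}{q(\Gamma)} .
\]

Let $F$ be rooted. Each history of $F$ contributes its weight to the left side of~\eqref{eq:system}. Each history of a rooted $G\subsetneq F$ contributes $\omega\, q(\Gamma\cup(F\setminus G))/q(\Gamma)$. This is minus the weight of the history of $F$ obtained by appending the block $F\setminus G$. Every history of $F$ with at least two blocks arises in this way exactly once. Only the history with a single block survives, and its weight is $q(F\cup\{\star\})$. This proves~\eqref{eq:system}.

(iii) Fix a history of $G$, and let $m=|G|$. Cut the history after each release and merge the blocks within each piece. This gives an ordered partition $(B_1,\dots,B_r)$ of $G\cup\{\star\}$ with $\star\in B_1$. The weight telescopes to $|\omega|=\prod_iq(B_i)$. Every released $B_i$ has $\Lambda(B_i)<1$. Either all of them are released and $\Gamma=\emptyset$, or all but $B_r$ are released, $\Gamma=B_r$, and $\Lambda(B_r)\ge1$.

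We always have $\Var(A_e\mid Z)\ge\pout/C$, and $\Var(A_e\mid Z)\ge\pin/C$ when $I_e=1$. Hence
\[
\E_s\Big[\Big(\omega\frac{I_\Gamma}{q(\Gamma)}\Phi_G\Big)^2\Big]\le C^m\,\frac{\omega^2}{q(\Gamma)}\,\pin^{|\Gamma|}\Big(\frac{\pin^2}{\pout}\Big)^{m-|\Gamma|}.
\]
On the right side, a released set $B$ contributes the factor $\pout^{|B|}\Lambda(B)^2$, and a pinned set $B$ contributes $\pout^{|B|}\Lambda(B)$. In both cases, the pinning rule makes this factor at most $\pout^{|B|}\Lambda(B)^\alpha$. There are at most $(m+1)^m$ histories of $G$, so the triangle inequality gives
\begin{equation}\label{eq:cost}
\E_s\big[g_G^2\Phi_G^2\big]\le(m+1)^{2m}\big(C\pin^\alpha\pout^{1-\alpha}\big)^m\sum_{(B_1,\dots,B_r)}\ \prod_{i}q(B_i)^\alpha .
\end{equation}
Here we sum over \emph{all} ordered partitions of $G\cup\{\star\}$ with $\star\in B_1$. This index set has at most $(m+1)^m$ elements and does not depend on $s$.

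(iv) We now average over $s$. By symmetry, $\psi=\E[\nu_i(c)^\alpha]$ depends on neither $i$ nor $c$. We have $\nu_i(c)=\eta_1/\eta$ on the event $s_i=c$, which has probability $\eta/K$, and $\nu_i(c)\le2/K$ otherwise. Thus
\begin{equation}\label{eq:psibound}
\psi\le(2/K)^\alpha+(\eta/K)(\eta_1/\eta)^\alpha .
\end{equation}
We claim that every fixed partition satisfies
\begin{equation}\label{eq:claim}
\E\prod_iq(B_i)^\alpha\le\psi^{|V(G)|}.
\end{equation}
Split each $B_i$ into connected components, viewing $\star$ as a loop at node $1$. Then $\prod_iq(B_i)$ is a product over all these components. A component with node set $X$ contributes $\sum_c\prod_{v\in X}\nu_v(c)$, except the one containing $\star$, which contributes $\prod_{v\in X}\nu_v(1)$.

Since $G$ is rooted, we can list the components so that the one containing $\star$ comes first and each later one shares a node $v_0$ with an earlier one. Let $X'$ be the set of nodes of such a later component that have not appeared before. Using $\nu_v(c)\le1$ and Jensen's inequality,
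\[
\Big(\sum_c\prod_{v\in X}\nu_v(c)\Big)^\alpha\le\sum_c\nu_{v_0}(c)\prod_{v\in X'}\nu_v(c)^\alpha .
\]
The average of the right side over $(s_v)_{v\in X'}$ equals $\psi^{|X'|}$, and these variables do not occur in the earlier factors. Integrating from the last component back to the first proves~\eqref{eq:claim}.

(v) There are at most $n^{b-1}(m+1)^{2m}$ rooted sets with $m$ pairs and $b$ nodes, and $1\le b\le m+1$. Write $\sigma=\pin^\alpha\pout^{1-\alpha}$. Then $\sigma\le\zeta$. Also $n\sigma\psi\le5\zeta$, by~\eqref{eq:psibound} and $\pin/\pout=Ka/d$. Orthogonality, \eqref{eq:cost} and~\eqref{eq:claim} give
\[
\E W^2\le\psi\sum_{m=0}^D\sum_{b=1}^{m+1}\big(C(m+1)^5\big)^m\,\sigma^{m-b+1}(n\sigma\psi)^{b-1}
\le\psi\sum_{m\ge0}\big(10C(D+1)^5\zeta\big)^m\le2\psi,
\]
provided that $C_1\ge20C$. Since $K\psi\le4K^{1-\alpha}+\eta_1$, the result follows from~\eqref{eq:dual}.
\end{proof}

\appendix

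\section{Concentration uniformly over the seed sets}\label{app:conc}

\begin{lemma}\label{lem:event}
There is an event $\cE$, of probability $1-o(1)$, on which the following statements hold.
\begin{enumerate}
\item Every class has $(1+o(1))k$ nodes. Every node has between $c_0a$ and $Ca$ neighbors in its own class, and $o(a)$ neighbors in each other class.
\item For all $i,j$, we have $(A-M)_{ij}=\theta_i\theta_j\pout\big(1+O(\sqrt{\ell/d})\big)$.
\item For all $X,Y\subset[n]$, with $b=|X|+|Y|$,
\begin{equation}\label{eq:disc}
\big|1_X^T(A-P)1_Y\big|\le C\sqrt{b\ell\;1_X^TP1_Y}+Cb\ell .
\end{equation}
\item For all $j\in[J]$ and $S\subset[n]$,
\begin{equation}\label{eq:Tupper}
|T_j(S)|\le2\sum_v\mu_v(S)^j+C|S|\ell .
\end{equation}
If moreover $S\subset V_c$, then
\begin{equation}\label{eq:Tlower}
|T_j(S)\cap V_c|\ge\frac12\sum_{v\in V_c\setminus S}\pr\big(N_v(S)\ge j\mid Z\big)-C|S|\ell ,
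\end{equation}
where the probability is computed with $S$ held fixed.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from Chernoff's bound, because $k\ge a/C\gg\ell$ and $d/K=o(a)$. From now on we condition on $Z$.

Let $\Theta=\sum_i\theta_i$. The degree of node $i$ has mean $\theta_i\pout\Theta+O(a)$, and $a\le\sqrt d$. By Bernstein's inequality, all degrees are within $C\sqrt{d\ell}$ of their means with probability $1-o(1)$. This gives item 2.

The sum $1_X^TA1_Y$ has independent terms bounded by $2$, and variance at most $2\cdot1_X^TP1_Y$. For $C$ large, Bernstein's inequality shows that~\eqref{eq:disc} fails with probability at most $2n^{-3b}$. There are at most $(2n)^b$ pairs $(X,Y)$ of total size $b$, which proves item 3.

For fixed $S$, the events $\{N_v(S)\ge j\}$, $v\notin S$, are independent, and their probabilities are at most $\mu_v(S)^j$. A sum of independent indicators with mean $m$ lies in $[m/2-t,\,2m+t]$ with probability at least $1-2e^{-t/3}$. Take $t=9|S|\ell$ and sum over $S$ and $j$. The nodes of $S$ add at most $|S|$ to $|T_j(S)|$. This proves item 4.
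\end{proof}

We work on $\cE$ for the rest of the paper, with $\kappa$ as in Theorem~\ref{thm:main}.

\begin{lemma}[Few exceptional nodes]\label{lem:exc}
Suppose that every $v\in X$ satisfies $\mu_v(S)\le\mu$ and $|N_v(S)-\mu_v(S)|\ge t$, where $\ell(\mu+t)/t^2=o(1)$. Then $|X|\le C|S|\,\ell(\mu+t)/t^2$.
\end{lemma}

\begin{proof}
At the cost of a factor $2$, assume that all deviations have the same sign. With $b=|X|+|S|$, inequality~\eqref{eq:disc} gives $t|X|\le C\sqrt{b\ell\mu|X|}+Cb\ell$. Hence $|X|\le Cb\,\ell(\mu+t)/t^2$. The part of the right side that is proportional to $|X|$ is $o(|X|)$ and can be moved to the left.
\end{proof}

\section{Extraction of a class}\label{app:extract}

Set $c_1=c_0/(24\tmax^2)$ and $c_2=c_1\tmin^2/(3\tmax^2)$. The iterative cleaning below is in the spirit of~\cite{AK}, and the passage from~\eqref{eq:disc} to a spectral bound follows~\cite{FO,BL}.

\subsection{Cleaning and testing}

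\begin{lemma}\label{lem:core}
Fix $b>0$. Suppose that $H\neq\emptyset$ induces a graph of minimum degree at least $ba$, and that $w(H)=o(a)$. Then all but $o(|H|)$ nodes of $H$ lie in classes with $z_c(H)\ge b/(4\tmax^2)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:mu}, the other nodes of $H$ have $\mu_v(H)\le ba/2$, while $N_v(H)\ge ba$. Apply Lemma~\ref{lem:exc}.
\end{proof}

\begin{lemma}\label{lem:clean}
If $|X\cap V_c|\ge c_2k$ and $|X\setminus V_c|\le\delta^2k$, then $\lceil\ell\rceil+1$ applications of $T_{\delta a}$ turn $X$ into $V_c$. Moreover, the sets that pass~\eqref{eq:test} are exactly the classes.
\end{lemma}

\begin{proof}
For small $\delta$, every $v\in V_c$ has $2\delta a\le\mu_v(X\cap V_c)\le Ca$. By Lemma~\ref{lem:exc}, $T_{\delta a}(X)$ misses only $o(k)$ nodes of $V_c$. A node of $T_{\delta a}(X)\setminus V_c$ has at least $\delta a/2$ neighbors in $X\setminus V_c$, while its mean number of such neighbors is at most $\tmax^2\delta^2a\le\delta a/4$. There are $o(k)$ such nodes, again by Lemma~\ref{lem:exc}.

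Thus, after one application, the error set $R=X\triangle V_c$ has size at most $\delta^2k$. In that situation, each node of $T_{\delta a}(X)\triangle V_c$ has at least $\delta a/2$ neighbors in $R$, by item 1 of Lemma~\ref{lem:event}. Lemma~\ref{lem:exc} shows that each further application multiplies $|R|$ by at most $C\ell/a\le1/e$. This proves the first claim.

The classes pass~\eqref{eq:test} by item 1 of Lemma~\ref{lem:event}. Conversely, let $X$ pass the test. Then $w(X)\le 3d/(2K)=o(a)$, and Lemma~\ref{lem:core} gives a class with $|X\cap V_c|\ge c_2k$. Apply the first claim to $X\cap V_c$. Since $T_{\delta a}$ is monotone and fixes $X$, we get $V_c\subset X$. If $X\setminus V_c$ were non-empty, it would have minimum degree at least $c_0a/2$. The same argument would then put a second class inside $X$, contradicting $|X|\le3k/2$.
\end{proof}

\subsection{Spectral study of a trimmed set}

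Call a set $Q$ \emph{good} if $\pi(Q)\ge c_1$, $w(Q)\le\Delta$, and $Q$ induces a graph of maximum degree at most $\Delta$.

\begin{lemma}\label{lem:power}
If $Q$ is good, there are a class $V_c$ meeting $Q$ and a level set $X$ of a column of $(M_Q)^{\lceil\ell\rceil}$ such that $|X\cap V_c|\ge c_2k$ and $|X\setminus V_c|=o(k)$.
\end{lemma}

\begin{proof}
The row sums of $A_Q$ and $P_Q$ are at most $C\Delta$. Let $X,Y\subset Q$ with $|X|\le|Y|$. Then $|1_X^T(A-P)1_Y|$ is at most $C\Delta|X|$. By~\eqref{eq:disc}, it is also at most $C\sqrt{\Delta\ell|X||Y|}+C\ell|Y|$. Use the first bound if $\Delta|X|\le\ell|Y|$ and the second otherwise. This gives
\[
|1_X^T(A-P)1_Y|\le C\sqrt{\Delta\ell\,|X|\,|Y|}.
\]
A unit vector with entries $x_1\ge\dots\ge x_m\ge x_{m+1}=0$ equals $\sum_i(x_i-x_{i+1})1_{[i]}$, and
\[
\sum_i(x_i-x_{i+1})\sqrt i=\sum_ix_i\big(\sqrt i-\sqrt{i-1}\big)\le C\sqrt\ell .
\]
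Splitting general vectors into positive and negative parts, we conclude that $\|(A-P)_Q\|\le C\sqrt\Delta\,\ell^{3/2}=Ca\ell^{-3/2}$.

Let $\theta^{(c)}$ agree with $\theta$ on $Q\cap V_c$ and vanish on the rest of $Q$. Write
\[
M_Q=M_0+E,\qquad M_0=(\pin-\pout)\sum_c\theta^{(c)}\big(\theta^{(c)}\big)^T .
\]
By item 2 of Lemma~\ref{lem:event}, $E$ differs from $(A-P)_Q$ by a matrix of norm $O(1+\Delta\sqrt{\ell/d})$. As $\Delta\le d$, we get $\|E\|\le Ca\ell^{-3/2}$. On the other hand, $\|M_0\|\ge(\pin-\pout)\tmin^2c_1k\ge a/C$.

Let $t=\lceil\ell\rceil$, and let $\|\cdot\|_{p}$ denote the Schatten $p$-norm. Then $\|E\|_{2t}\le n^{1/(2t)}\|E\|\le\epsilon\|M_0\|_{2t}$ with $\epsilon=C\ell^{-3/2}$. We have $(M_Q)^t-M_0^t=\sum_{i<t}(M_Q)^iEM_0^{t-1-i}$, so H\"older's inequality gives
\[
\big\|(M_Q)^t-M_0^t\big\|_2\le t\epsilon(1+\epsilon)^t\,\|M_0\|_{2t}^t=o(1)\,\|M_0^t\|_2 .
\]

Each class carries a block of $M_0$ of rank at most one. The classes whose eigenvalue is below $\|M_0\|/e$ account for a fraction at most $ne^{-2t}=o(1)$ of $\|M_0^t\|_2^2$. Hence there is a node $v\in Q$, in a class $V_c$ with eigenvalue at least $\|M_0\|/e$, for which the $v$-th columns of $(M_Q)^t$ and $M_0^t$ agree up to a relative Euclidean error $o(1)$.

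The eigenvalue bound gives $|Q\cap V_c|\ge c_1\tmin^2k/(e\tmax^2)$. The $v$-th column of $M_0^t$ is a positive multiple of $\theta^{(c)}$. Cutting the $v$-th column of $(M_Q)^t$ at the same multiple of $\tmin/2$ therefore gives a set that differs from $Q\cap V_c$ in $o(k)$ nodes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:extract}}

By Lemmas~\ref{lem:clean} and~\ref{lem:power}, it suffices to show that step 1 of $\Extract$ produces a good set $Q\subset U$. Let $\pi,u,w$ refer to $S$, let $V_*$ be a class that attains $\pi$, and consider the level set
\[
H=\{v\in U:(M1_S)_v\ge c_0u\}.
\]
In both cases (a) and (b), we have $w\le u^2\ell^{-11}$. For $v\in V_c$, item 2 of Lemma~\ref{lem:event} gives
\begin{equation}\label{eq:Mv}
(M1_S)_v=\theta_v(\pin-\pout)\sum_{i\in S\cap V_c}\theta_i+\big(N_v(S)-\mu_v(S)\big)+O\big(1+w\sqrt{\ell/d}\big).
\end{equation}
The last term is $o(u)$, because $w\le d$. Call $v$ \emph{exceptional} if $|N_v(S)-\mu_v(S)|\ge c_0u/4$. Since $\mu_v(S)\le C(u+w)$, Lemma~\ref{lem:exc} bounds the number of exceptional nodes by $C|S|\ell^{-9}$.

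By~\eqref{eq:Mv}, every other node of $H$ lies in a class with $z_c(S)\ge c_0\pi/(2\tmax^2)$. There are at most $C|S|/(k\pi)$ such classes. Therefore
\begin{equation}\label{eq:H}
|H|\le C|S|/\pi,\qquad w(H)\le Caw/u .
\end{equation}

\emph{Case (b).} There are $o(k)$ exceptional nodes, so by~\eqref{eq:Mv} the set $H$ contains all but $o(k)$ nodes of $V_*$. As $u\le2a$, inequality~\eqref{eq:H} gives $w(H)\le Ca^2\ell^{-20}=o(\Delta)$. Hence $\mu_v(H)\le\Delta/2$ for all $v$. By Lemma~\ref{lem:exc} and $\pi\ge1/a$, trimming $H$ deletes at most
\[
C\ell|H|/\Delta\le C\ell^2ka/\Delta=o(k)
\]
nodes. The trimmed set is good.

\emph{Case (a).} Here we use $(M1_S)_v\ge N_v(S\cap V_*)-Cw$. For $v\in V_*$, the mean $\mu_v(S\cap V_*)$ lies between $(2c_0-o(1))u$ and $Cu$. Lemma~\ref{lem:exc}, applied to $S\cap V_*$, shows again that $H$ contains all but $o(k)$ nodes of $V_*$. Thus $H\cap V_*$ induces a graph of average degree at least $(c_0-o(1))a$. Every graph has a subgraph whose minimum degree is at least half its average degree, so the core $H'$ of $H$ is non-empty.

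By~\eqref{eq:H}, $w(H')=o(a)$. Lemma~\ref{lem:core} with $b=c_0/3$ shows that all but $o(|H'|)$ nodes of $H'$ lie in classes with $z_c(H')\ge2c_1$. Since $\mu_v(H')\le Ca$ for all $v$, Lemma~\ref{lem:exc} shows that trimming $H'$ deletes $o(|H'|)$ nodes. Hence one of these classes keeps at least half of its nodes in $H'$, and the trimmed core is good. \qed

\end{document}
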